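# Quantizing With Two Randomized Hadamard Transforms: A Single Draw Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantizers rotate their input and then treat its coordinates as Gaussian samples. For speed, the rotation is usually built from randomized Hadamard transforms (RHTs). Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy and Vargaftik showed that two RHTs bring the law of each normalized coordinate within $\mathcal O(d^{-1/2})$ of a Gaussian, in Kolmogorov and 1-Wasserstein distance. That guarantee is an average over all rotations.

We prove the same rate for the rotation that is actually drawn. For every input, with probability at least $1-\eta$, the histogram of the $d$ output coordinates is within $\mathcal O(\log(2/\eta)/\sqrt d)$ of a Gaussian in both metrics. The dependence on both $d$ and $\eta$ is optimal. This yields high-probability guarantees for scalar quantizers such as DRIVE and QUIC-FL.

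We also bound the 2-Wasserstein distance of the histogram. It follows that two RHTs and a random permutation bring the *entire vector* within $\mathcal O(\sqrt{\log\log d/d})$ of a uniformly rotated one. Vector quantization (VQ) therefore keeps its error for every codebook and every block size.

## 1 Introduction

A uniform random rotation (URR) turns any input into a vector whose coordinates resemble a Gaussian sample, so one quantizer can serve all inputs. Compression schemes such as DRIVE [3] and QUIC-FL [4] are designed around this fact. Their implementations use RHTs, which cost $\mathcal O(d\log d)$ operations instead of $\mathcal O(d^2)$.

Ben-Basat et al. [1] justified this substitution for worst-case inputs. Their main result is that two RHTs make each coordinate Gaussian up to an error of $\mathcal O(d^{-1/2})$. They also showed that three RHTs suffice for VQ blocks of fixed size, and left blocks of growing size open. Zilca and Mendelson [2] proved a marginal bound of order $\sqrt{\log d/d}$ and a lower bound of order $d^{-1/2}$. They further showed that the whole 2-RHT output can stay at constant Wasserstein distance from a URR output. Feng et al. [5] bounded the expected error of a dithered quantizer that uses one RHT.

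Marginal bounds control expectations only. The vector $(G,\dots,G)$ with $G\sim\mathcal N(0,1)$ has exactly Gaussian marginals, yet its histogram is a point mass. A system draws one rotation, and the histogram it gets determines its quantization error and its number of outliers.

Earlier results on such histograms either need smooth test functions or lose in the rate. Their convergence goes back to Salem and Zygmund [7] for trigonometric sums; see Meckes [9] for finite abelian groups. For equally weighted trigonometric sums, Angst and Poly [8] obtained the square-root rate in expectation, against functions with three bounded derivatives. Cherapanamjeri and Nelson [6] proved concentration for the average of a Lipschitz function after Hadamard transforms with Gaussian diagonals. For Kolmogorov distance, the general method of Bobkov and Götze [10] for dependent data gives the rate $d^{-1/3}$, up to logarithms.

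We prove the rate $d^{-1/2}$ for the histogram itself, with no logarithmic loss and for every input. The result is a 2-RHT counterpart of the Dvoretzky–Kiefer–Wolfowitz inequality for independent samples [11]. Our contributions are the following.

- **Gaussian Histograms (2-RHT):** The Kolmogorov and 1-Wasserstein errors exceed $t/\sqrt d$ with probability at most $Ce^{-ct}$ (Theorem 1). Taking expectations recovers Theorems 1 and 2 of [1], apart from their numerical constants.
- **A Matching Lower Bound:** The exponential tail cannot be improved anywhere in the range $1\le t\le c\sqrt d$ (Theorem 2).
- **Guarantees for the Drawn Rotation:** One high-probability event controls DRIVE, QUIC-FL, and quantizers tuned to the rotated vector (Corollary 1).
- **VQ With Arbitrary Blocks:** In 2-Wasserstein distance, the histogram achieves the rate of $d$ independent Gaussians (Theorem 3). Hence a linear-time permutation can replace the third RHT of [1], with no restriction on the block size (Theorems 4 and 5).

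| | Earlier work | This paper |
|---|---|---|
| $d_K$ and $W_1$, 2-RHT | one coordinate: $\mathcal O(d^{-1/2})$ [1] | histogram: $\mathcal O(d^{-1/2})$, optimal tail |
| DRIVE and QUIC-FL | in expectation [1] | with high probability |
| Whole vector vs. URR | 2-RHT: $\Omega(1)$ [2] | 2-RHT and a permutation: $\mathcal O(\sqrt{\log\log d/d})$ |
| VQ | 3-RHT, fixed blocks [1] | 2-RHT and a permutation, any blocks |

*Table 1: Guarantees for worst-case inputs.*

## 2 Notations and definitions

**Transforms.** Let $d$ be a power of two and let $H=H_d$ be the Sylvester–Hadamard matrix, indexed from $0$. It satisfies $HH^\top=dI$, $H_{j0}=1$ and $H_{jr}H_{kr}=H_{j\oplus k,r}$. The matrices $D,D_1,D_2$ are diagonal with independent uniform signs. We set $R_1=d^{-1/2}HD_1$ and $R_2=d^{-1/2}HD_2R_1$. The input is a unit vector $x\in S^{d-1}$, and
$$U=\sqrt d\,R_2x .$$

**Histograms.** For a vector $w$, let $\mu_w=\frac1d\sum_j\delta_{w_j}$, $\langle w\rangle=\frac1d\sum_jw_j$ and $\widehat w(r)=\frac1d\sum_jH_{jr}w_j$. Parseval's identity reads $\sum_r|\widehat w(r)|^2=\langle|w|^2\rangle$. Scalar functions act on vectors coordinatewise.

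**Distances.** Write $F_\mu$ for the CDF of $\mu$. Then $d_K(\mu,\nu)=\sup|F_\mu-F_\nu|$ and $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$. We abbreviate
$$d_*=d_K+W_1 .$$
The distance $W_2$ is the smallest root-mean-square distance over all couplings. The standard Gaussian law is $\gamma$, its CDF is $\Phi$, and $G\sim\gamma$.

**Norms and constants.** For a random vector $f$, $\|f\|_{L_p}=(\mathbb E|f|^p)^{1/p}$, where $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 The histogram after two RHTs

### 3.1 Kolmogorov and 1-Wasserstein distances

We split $R_1x$ into its light (small) and heavy (large) coordinates. Conditioning on the signs of the heavy coordinates turns them into a fixed shift, a device also used in [6]. The first lemma handles the light coordinates under any such shift.

**Lemma 1 (Light coordinates).** *Let $a,B\in\mathbb R^d$ satisfy $\|a\|_\infty\le\theta$, $\frac34\le\|a\|_2^2\le1$ and $\langle B^2\rangle\le1$. Let $V=B+HDa$ and $\nu=\mu_B*\mathcal N(0,\|a\|_2^2)$. Then, for every $p\ge4$,*
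$$\|d_*(\mu_V,\nu)\|_{L_p}\le C\sqrt p\,\theta .$$

**Proof intuition.** Split the CDF error into frequency bands. The band at frequency $N$ has a gradient of size about $\theta\sqrt N$ with respect to the signs, which is too large for a direct concentration bound. However, resampling a fraction $N^{-2}$ of the signs already washes this band out. This gains a factor $1/N$ and makes the bands summable. The proof is in Appendix A.2.

Heavy coordinates are rare, so a second-moment bound suffices for them. It is proved in Appendix A.4.

**Lemma 2 (Heavy coordinates).** *Let $\|b\|_2^2\le\frac14$ and $\nu=\mu_{HDb}*\mathcal N(0,1-\|b\|_2^2)$. Then*
$$\mathbb E\,d_*(\nu,\gamma)^2\le C\big(\|b\|_4^4+b_0^2\big).$$

The two lemmas give our main result.

**Theorem 1 (Gaussian histogram with two RHTs).** *For every $x\in S^{d-1}$ and $t\ge0$,*
$$\mathbb P\Big(d_K(\mu_U,\gamma)+W_1(\mu_U,\gamma)>\frac t{\sqrt d}\Big)\le Ce^{-ct}.$$

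*Proof.* Fix $p\ge4$ and $\theta=2\sqrt{p/d}$. Write $y=R_1x=a+b$, where $b$ keeps the coordinates with $|y_r|>\theta$.

Each $Z=\sqrt d\,y_r$ is a Rademacher sum of variance one, so Hoeffding's inequality gives $\mathbb P(|Z|>s)\le2e^{-s^2/2}$. Hence
$$\mathbb E\big[Z^4\mathbf 1\{|Z|>2\sqrt p\}\big]\le e^{-p}\,\mathbb E\big[Z^4e^{Z^2/4}\big]\le Ce^{-p}.$$
It follows that
$$\mathbb E\|b\|_2^2\le Ce^{-p},\qquad \mathbb E\big[\|b\|_4^4+b_0^2\big]\le Ce^{-p}/d. \tag{1}$$
In particular, the event $\mathcal G=\{\|b\|_2^2\le\frac14\}$ fails with probability at most $Ce^{-p}$.

On $\mathcal G$, let $B=HD_2b$ and $\nu=\mu_B*\mathcal N(0,\|a\|_2^2)$. Then $U=B+HD_2a$ and $\langle B^2\rangle\le\frac14$. Lemma 2, (1) and Markov's inequality give
$$\mathbb P\big(\mathcal G,\ d_*(\nu,\gamma)>d^{-1/2}\big)\le Ce^{-p}.$$
Next, condition on $D_1$ and on the signs of $D_2$ in the support of $b$. The supports of $a$ and $b$ are disjoint, so Lemma 1 applies. By Markov's inequality for the $p$-th moment,
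$$\mathbb P\big(\mathcal G,\ d_*(\mu_U,\nu)>Cp/\sqrt d\big)\le e^{-p}.$$
Thus $\mathbb P(d_*(\mu_U,\gamma)>Cp/\sqrt d)\le Ce^{-p}$ for all $p\ge4$. Adjusting the constants gives the claim. ∎

Every coordinate of $U$ has law $\mathbb E\mu_U$. By convexity, $d_*(\mathbb E\mu_U,\gamma)\le\mathbb E\,d_*(\mu_U,\gamma)\le C/\sqrt d$, which is the marginal bound of [1].

### 3.2 Optimality of the tail

For independent samples, the corresponding Kolmogorov tail is at most $2e^{-2t^2}$ [11]. Two RHTs cannot achieve this.

**Theorem 2 (The exponential tail is necessary).** *For every $1\le t\le c\sqrt d$, there is $x\in S^{d-1}$ such that*
$$\mathbb P\Big(\min\{d_K(\mu_U,\gamma),W_1(\mu_U,\gamma)\}\ge\frac t{\sqrt d}\Big)\ge e^{-Ct}.$$

**Proof intuition.** Let $x$ have $k$ equal entries, with $k$ of order $t$. With probability $2^{-k}$, the first RHT leaves only $n=d/k$ nonzero coordinates. The output then behaves like a sample of size $n$, for which a deviation $s=k/\sqrt d$ has probability about $e^{-Cns^2}=e^{-Ck}$. The proof is in Appendix B.

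### 3.3 2-Wasserstein distance

**Theorem 3 (2-Wasserstein distance with two RHTs).** *For every $d\ge4$ and $x\in S^{d-1}$,*
$$\mathbb E\,W_2(\mu_U,\gamma)^2\le C\,\frac{\log\log d}{d}.$$

For $d$ independent Gaussians, the exact order of this quantity is also $\log\log d/d$ [12].

**Proof intuition.** The squared distance is bounded by the integral of the squared CDF error against $e^{u^2/2}$. This weight is a mixture of exponentials. For each exponential, Plancherel's identity reduces the problem to a variance calculation. The proof is in Appendix C.

## 4 Applying the histogram bound to DRIVE and QUIC-FL

Let $TV(f)$ and $\operatorname{Lip}(f)$ denote the total variation and the Lipschitz constant of $f$.

**Corollary 1 (All scalar statistics at once).** *Fix $x\in S^{d-1}$ and $\eta\in(0,1)$, and let $\tau=C\log(2/\eta)/\sqrt d$. With probability at least $1-\eta$, every function $f(u)=\alpha u^2+f_1(u)+f_2(u)$ satisfies*
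$$\big|\langle f(U)\rangle-\mathbb Ef(G)\big|\le\big(TV(f_1)+\operatorname{Lip}(f_2)\big)\,\tau .$$

*Proof.* The quadratic term contributes nothing, since $\langle U^2\rangle=1$. Integration by parts bounds the other two contributions by $TV(f_1)\,d_K(\mu_U,\gamma)$ and $\operatorname{Lip}(f_2)\,W_1(\mu_U,\gamma)$. Now apply Theorem 1. ∎

The event does not depend on $f$. Thresholds and scales may therefore be chosen after seeing $U$. The following statements all hold on this event.

**DRIVE.** The estimate is $\hat x=S\,R_2^\top\operatorname{sign}(R_2x)$, with $\operatorname{sign}(0)=1$. Taking $f(u)=|u|$ shows that $\langle|U|\rangle$ is within $\tau$ of $\sqrt{2/\pi}$. For $\tau\le\frac12$, the two data-dependent scales of [3] give
$$\|x-\hat x\|_2^2=\begin{cases}1-\langle|U|\rangle^2=1-\frac2\pi+\mathcal O(\tau),&S=\|R_2x\|_1/d,\\[2pt] \langle|U|\rangle^{-2}-1=\frac\pi2-1+\mathcal O(\tau),&S=1/\|R_2x\|_1.\end{cases}$$

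**QUIC-FL.** Coordinates outside an interval $[-s,s]$ are sent exactly, and the rest are rounded stochastically. The fraction sent exactly is within $2\tau$ of $\mathbb P(|G|>s)$, which bounds the length of the actual message. Let $e(u)$ be the mean squared rounding error at $u$. The error given the rotation is $\langle e(U)\rangle$, and it is within $TV(e)\,\tau$ of $\mathbb Ee(G)$.

## 5 Beyond scalar quantization: Two RHTs and a permutation for VQ

Two RHTs can fail for VQ even on pairs of coordinates [1]. Theorem 3 implies that only the *order* of the coordinates is at fault. Let $\Pi$ be a uniform permutation matrix, independent of $D_1,D_2$. It can be applied in $\mathcal O(d)$ time, and such permutations already appear in fast transforms like Fastfood [13].

**Theorem 4 (The whole vector).** *Let $d\ge4$ and $x\in S^{d-1}$. There is a coupling of $\Pi R_2x$ with a uniform point $\Theta\in S^{d-1}$ such that*
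$$\mathbb E\|\Pi R_2x-\Theta\|_2^2\le C\,\frac{\log\log d}d .$$
*If $x$ is a standard basis vector, the left side is at least $c/d$ for every coupling.*

*Proof.* Draw $\Theta$ independently of $D_1,D_2$. Let $\Pi$ arrange the coordinates of $U$ in the same order as those of $\Theta$, breaking ties by index. The ranking of $\Theta$ is uniform, so $\Pi$ is uniform and independent of $D_1,D_2$. Sorted matching is optimal on the line, and therefore
$$\|\Pi R_2x-\Theta\|_2=W_2(\mu_U,\mu_{\sqrt d\Theta})\le W_2(\mu_U,\gamma)+W_2(\mu_{\sqrt d\Theta},\gamma).$$
Theorem 3 bounds the first term in mean square. It also bounds the second, because $\Theta$ has the same law as $R_2\Theta$.

For a basis vector, every coordinate of $\Pi U$ lies in $(2/\sqrt d)\mathbb Z$. A coordinate of $\sqrt d\,\Theta$ has a unimodal density bounded by $C$. So it lies within $c/\sqrt d$ of this lattice with probability at most $\frac12$, which gives the lower bound. ∎

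**Theorem 5 (Codebook universality for all block sizes).** *Let $d\ge4$ and $x\in S^{d-1}$.*

*(i) For every nonempty $\mathcal C\subset\mathbb R^d$,*
$$\Big|\sqrt{\mathbb E\operatorname{dist}(\Pi R_2x,\mathcal C)^2}-\sqrt{\mathbb E\operatorname{dist}(\Theta,\mathcal C)^2}\Big|\le C\sqrt{\frac{\log\log d}d}.$$

*(ii) Let $k\le d$, let $\mathcal C\subset\mathbb R^k$ be a codebook whose points have norm at most $L$, and let $Z\sim\mathcal N(0,I_d)$. Then*
$$\Big|\mathbb E\operatorname{dist}((\Pi U)_{0:k-1},\mathcal C)^2-\mathbb E\operatorname{dist}(Z_{0:k-1},\mathcal C)^2\Big|\le\frac{CLk}{\sqrt d}.$$

*Proof.* Part (i) follows from Theorem 4, since the distance to a set is 1-Lipschitz.

For (ii), we follow [1] and subtract the quadratic part. The function $\operatorname{dist}(v,\mathcal C)^2-\|v\|_2^2$ is $2L$-Lipschitz, and both blocks have expected squared norm $k$. Couple $\Pi U$ with $Z$ by sorting, as above. By symmetry, every $j$ satisfies
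$$\mathbb E|(\Pi U)_j-Z_j|=\mathbb EW_1(\mu_U,\mu_Z)\le\mathbb EW_1(\mu_U,\gamma)+\int\sqrt{\Phi(1-\Phi)/d}\le\frac C{\sqrt d}.$$
Summing over the block proves the claim. ∎

Part (i) covers product codebooks with blocks of any sizes, as well as lattice and trellis codes on the whole vector. Part (ii) gives the rate of [1, Theorem 7] with one RHT fewer and linear dependence on $k$.

## 6 Adaptive linear-time verification

As in [1], a system can skip an RHT when the input is already flat. Lemma 1 with $B=0$ and $p$ of order $t^2$ gives the relevant test.

**Corollary 2 (One RHT).** *For every $x\in S^{d-1}$ and $t\ge0$,*
$$\mathbb P\big(d_*(\mu_{HDx},\gamma)>t\|x\|_\infty\big)\le Ce^{-ct^2}.$$

Up to constants, this is the Dvoretzky–Kiefer–Wolfowitz bound for $\|x\|_\infty^{-2}$ independent samples. If one pass over $x$ finds $\|x\|_\infty=\mathcal O(d^{-1/2})$, a single RHT provides all the guarantees of Section 4.

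## 7 Conclusion

A single draw of two RHTs produces a Gaussian histogram at the rate previously known for the average over draws, and we determined the order of the failure exponent. Adding a permutation extends the approximation to the whole vector.

Our constants are not explicit, so we do not improve the constant $1.28$ in the marginal bound of [1]. Our VQ results use a permutation and do not address the pure 4-RHT construction proposed there. We also leave open whether the factor $\log\log d$ in Theorem 4 is needed.

## Appendix A. Deferred analysis for Section 3.1

### A.1 A moment inequality for functions of signs

We identify a function $f$ of $\varepsilon\in\{\pm1\}^d$ with its multilinear extension. Write $\nabla f=(\partial_rf)_r$, and let $T_vf(\varepsilon)=f(\sqrt v\,\varepsilon)$ for $v\in[0,1]$. The operator $T_v$ averages over independent random sign flips. It therefore preserves expectations and satisfies $|T_vf|^q\le T_v|f|^q$ for $q\ge1$.

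The next lemma is a standard semigroup calculation; see [14] for related inequalities. We need the form in which $T_s$ stays inside the norm.

**Lemma 3.** *Let $f$ take values in a Euclidean space, with $\mathbb Ef=0$. For $p\ge4$ and $v\in[0,1]$,*
$$\|T_vf\|_{L_p}^2\le p\int_0^v\|T_s\nabla f\|_{L_p}^2\,ds .$$

*Proof.* Let $f_v=T_vf$ and $\Gamma(w)=|w|^{p-2}w$. The derivative of $\Gamma$ has norm $(p-1)|w|^{p-2}$, which is convex in $w$. Hence
$$(\Gamma(w)-\Gamma(w'))\cdot(w-w')\le(p-1)|w-w'|^2\,\frac{|w|^{p-2}+|w'|^{p-2}}2 .$$
We have $\frac{d}{dv}f_v=\frac1{2v}\sum_r\varepsilon_r\partial_rf_v$ and $\nabla f_v=\sqrt v\,T_v\nabla f$. Applying the last display to the values of $f_v$ at $\varepsilon_r=\pm1$ gives
$$\frac d{dv}\mathbb E|f_v|^p=\frac p{2v}\sum_r\mathbb E\big[\varepsilon_r\Gamma(f_v)\cdot\partial_rf_v\big]\le\frac{p(p-1)}2\,\mathbb E\big[|f_v|^{p-2}|T_v\nabla f|^2\big].$$
By Hölder's inequality, $\frac d{dv}\|f_v\|_{L_p}^2\le(p-1)\|T_v\nabla f\|_{L_p}^2$. Integrate, starting from $f_0=0$. ∎

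### A.2 Proof of Lemma 1

We use the following classical bound.

**Berry–Esseen inequality** ([15, Chapters 3–4]). *If $Y_r$ are independent and centered with $\sum_r\mathbb EY_r^2=1$, then the law $\mu$ of $\sum_rY_r$ satisfies $d_*(\mu,\gamma)\le C\sum_r\mathbb E|Y_r|^3$.*

The argument has seven steps.

**Step 1: Centering.** Let $\delta=\sqrt p\,\theta$ and $\Omega=c_0/\delta$, where the absolute constant $c_0\le1$ is fixed in Step 3. We may assume $\Omega\ge4$, because both measures have bounded second moments and so $d_*(\mu_V,\nu)\le C$.

Write $D=\operatorname{diag}(\varepsilon)$. The measure $\bar\mu=\mathbb E\mu_V$ is the convolution of $\mu_B$ with the law of $\sum_ra_r\varepsilon_r$. By the Berry–Esseen inequality,
$$d_*(\bar\mu,\nu)\le C\theta. \tag{2}$$
Define
$$h=F_{\mu_V}-F_{\bar\mu},\qquad X(\xi)=e^{i\xi V},\qquad\phi=\langle X\rangle,\qquad\psi=\frac{\phi-\mathbb E\phi}{\xi}.$$
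Then $\int e^{i\xi u}h(u)\,du=i\psi(\xi)$. Primes denote derivatives in $\xi$, and we set $\Psi=(\psi,\psi')$. From now on $|\xi|\le\Omega$, so $t_r=\xi a_r$ satisfies $|t_r|\le\frac12$.

**Step 2: An exact formula for the gradient.** We have
$$T_vX_j=e^{i\xi B_j}\prod_r\big(\cos t_r+i\sqrt v\,H_{jr}\varepsilon_r\sin t_r\big). \tag{3}$$
The modulus of (3) is $m=\prod_r(1-(1-v)\sin^2t_r)^{1/2}$. Since $\sin^2t_r\ge0.9t_r^2$ and $\|a\|_2^2\ge\frac34$, it satisfies $m\le e^{-(1-v)\xi^2/3}$. Also $|m'|\le C(1-v)|\xi|m$.

The phase of (3) is $\xi B_j+\sum_rH_{jr}\varepsilon_r\arctan(\sqrt v\tan t_r)$. By the orthogonality of $H$, its derivative has mean square at most $C$ over $j$. Setting $g_v=e^{-(1-v)\xi^2/4}$, we obtain
$$|T_vX_j|\le g_v,\qquad\langle|T_vX'|^2\rangle\le Cg_v^2,\qquad(1+\xi^2)\big(|\mathbb E\phi|+|\mathbb E\phi'|\big)\le Cg_v. \tag{4}$$
The last bound uses the estimates on $m$ at $v=0$, together with $g_0\le g_v$.

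To compute $T_v\partial_rX_j$, replace the $r$-th factor of (3) by $iH_{jr}\sin t_r$. This multiplies (3) by
$$\frac{iH_{jr}\sin t_r\cos t_r+\sqrt v\,\varepsilon_r\sin^2t_r}{1-(1-v)\sin^2t_r}.$$
Averaging over $j$ and dividing by $\xi$ gives
$$T_v\partial_r\psi=ia_r\,\alpha(t_r)\,\widehat{T_vX}(r)+\varepsilon_ra_r^2\,\beta(t_r)\,\xi T_v\phi, \tag{5}$$
where
$$\alpha(t)=\frac{\sin t\cos t}{t(1-(1-v)\sin^2t)},\qquad\beta(t)=\frac{\sqrt v\sin^2t}{t^2(1-(1-v)\sin^2t)}.$$
These functions and their derivatives are bounded on $[-\frac12,\frac12]$ uniformly in $v$, and $\alpha(0)=1$.

**Step 3: One frequency.** Take the Euclidean norm over $r$ in (5) and in its $\xi$-derivative. Parseval's identity, (4) and $\sum_ra_r^4\le\theta^2$ give
$$|T_v\nabla\Psi|\le C\theta\big(g_v+|\xi T_v\phi|+|(\xi T_v\phi)'|\big).$$
Moreover,
$$\xi T_v\phi=\xi\mathbb E\phi+\xi^2T_v\psi,\qquad(\xi T_v\phi)'=(\xi\mathbb E\phi)'+2(T_v\phi-\mathbb E\phi)+\xi^2T_v\psi'. \tag{6}$$
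By (4), it follows that $|T_v\nabla\Psi|\le C\theta(g_v+\xi^2|T_v\Psi|)$.

Let $M=\max_v\|T_v\Psi\|_{L_p}/g_v$, which is finite. Since $\int_0^vg_s^2\,ds\le Cg_v^2/(1+\xi^2)$, Lemma 3 yields
$$M^2\le C\delta^2\,\frac{1+\xi^4M^2}{1+\xi^2}\le\frac{C\delta^2}{1+\xi^2}+Cc_0^2M^2 .$$
No constant so far depends on $c_0$. We fix $c_0$ so that $Cc_0^2\le\frac12$ and conclude that
$$\|T_v\Psi(\xi)\|_{L_p}\le\frac{C\delta\,g_v}{1+|\xi|}. \tag{7}$$

**Step 4: The 1-Wasserstein distance.** Fix a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Rescale it to a density $K$ whose transform is supported in $[-\Omega/4,\Omega/4]$. Then $\int|u|K(u)\,du\le C\delta$, and so
$$W_1(\mu_V,\bar\mu)\le C\delta+\int|h*K|\le C\delta+C\Big(\int_{-\Omega}^{\Omega}|\Psi|^2d\xi\Big)^{1/2}.$$
The second inequality is Cauchy–Schwarz with weight $1+u^2$, followed by Plancherel's identity. Minkowski's inequality, (7) at $v=1$, and (2) give $\|W_1(\mu_V,\nu)\|_{L_p}\le C\delta$.

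**Step 5: Frequency bands.** Let $\Delta=d_K(\mu_V,\nu)$ and $\bar\Delta=\|\Delta\|_{L_p}\le1$. We use Esseen's smoothing argument. Choose $s\le C\delta$ with $\int_{-s}^sK=\frac34$.

The density of $\nu$ is less than $1$ and $F_{\mu_V}$ is monotone. Hence one of $\pm(F_{\mu_V}-F_\nu)$ is at least $\Delta-2s$ on an interval of length $2s$. At the midpoint, its convolution with $K$ is at least $\frac34(\Delta-2s)-\frac14\Delta$. With (2), this gives $\Delta\le2\|h*K\|_\infty+C\delta$.

Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\zeta(\xi)=\chi(\xi)-\chi(2\xi)$. Let $h_1$ have Fourier transform $i\psi\chi$. For powers of two $2\le N\le\Omega/2$, let
$$h_N(u)=\frac i{2\pi}\int e^{-i\xi u}\zeta(\xi/N)\psi(\xi)\,d\xi .$$
The multipliers sum to $1$ on $[-\Omega/4,\Omega/4]$, so $h*K=\sum_Nh_N*K$. Therefore
$$\Delta\le C\delta+2\sum_N\|h_N\|_\infty. \tag{8}$$
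By (7), the term $N=1$ has $L_p$ norm at most $C\delta$.

**Step 6: One band.** Fix $N\ge2$. On the band $N/2\le|\xi|\le2N$, we have $g_v\le\bar g_v:=e^{-(1-v)N^2/16}$. For a random function $f$ of $u$, write
$$[f]=\Big(\mathbb E\int|f(u)|^p\,du\Big)^{1/p}.$$
Split (5) as $T_v\partial_r\psi=ia_r\widehat{T_vX}(r)+q_r(\xi)$, and let $T_v\nabla h_N=P+Q$ be the corresponding split.

*The remainder $Q$.* We have $|\alpha(t_r)-1|\le C\theta N$. Together with (4), (6) and (7), this shows that on the band,
$$\|q(\xi)\|_{L_p}\le C\theta(\delta N+N^{-1})\,\bar g_v .$$
Let $J^2$ be the integral of $|q|^2$ over the band. Then $\sup_u|Q|\le C\sqrt N J$ and $\int|Q|^2\le CJ^2$, so $(\int|Q|^p)^{1/p}\le CN^{1/2-1/p}J$. By Minkowski's inequality,
$$[Q]\le C\theta N^{1-1/p}(\delta N+N^{-1})\,\bar g_v. \tag{9}$$

*The main term $P$.* Let $\check\zeta$ be the inverse Fourier transform of $\zeta$, a Schwartz function. Define the vector $w_u=N\check\zeta(N(V-u))$. Then $P_r(u)=-a_r\widehat{T_vw_u}(r)$.

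By (4), every coordinate of $T_vw_u$ has modulus at most $CN\bar g_v$. With $Z(u)=\langle|w_u|\rangle$, Parseval's identity gives
$$|P(u)|^2\le\theta^2\langle|T_vw_u|^2\rangle\le C\theta^2N\bar g_v\,T_vZ(u).$$
Now $Z(u)$ is the $\mu_V$-integral of a translate of $N|\check\zeta(N\cdot)|$. This function has integral at most $C$ and total variation at most $CN$. Thus $\int Z\,du\le C$, and comparing $\mu_V$ with $\nu$ gives $\sup Z\le C(1+N\Delta)$. Hence
$$\mathbb E\int(T_vZ)^{p/2}du\le\mathbb E\int Z^{p/2}du\le C^p(1+N\bar\Delta)^{p/2-1}.$$
Since $\frac14\le\frac12-\frac1p\le\frac12$ and $N^{-1}+\bar\Delta\le2$, we obtain
$$[P]\le C\theta N^{1-1/p}(N^{-1}+\bar\Delta)^{1/4}\,\bar g_v^{1/2}. \tag{10}$$

*Combining the terms.* Apply Lemma 3 to $h_N(u)$ for each $u$, and take the $L^{p/2}(du)$ norm. This gives $[h_N]^2\le p\int_0^1[T_v\nabla h_N]^2dv$. By (9), (10) and $\int_0^1\bar g_v\,dv\le16/N^2$,
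$$[h_N]\le C\delta N^{-1/p}\big(N^{-1/4}+\bar\Delta^{1/4}+\delta N\big).$$
Finally, $h_N$ is unchanged by convolution with $2N\check\chi(2N\cdot)$. Hölder's inequality therefore gives $\|h_N\|_\infty\le CN^{1/p}(\int|h_N|^p)^{1/p}$, and so
$$\big\|\,\|h_N\|_\infty\big\|_{L_p}\le C\delta\big(N^{-1/4}+\bar\Delta^{1/4}+\delta N\big). \tag{11}$$

**Step 7: Summing the bands.** The first and third terms of (11) form geometric series, and there are at most $C\log(1/\delta)$ bands. So (8) gives
$$\bar\Delta\le C\delta\big(1+\bar\Delta^{1/4}\log(1/\delta)\big).$$
Using $\bar\Delta\le1$, we first get $\bar\Delta\le C\delta\log(1/\delta)$. This implies $\bar\Delta^{1/4}\log(1/\delta)\le C$, and hence $\bar\Delta\le C\delta$. Together with Step 4, this proves the lemma. ∎

### A.3 The moment generating function of the histogram

For $b\in\mathbb R^d$ and $z=\lambda+i\xi$, define $\omega=\|b\|_2$, $\kappa=\|b\|_4^2$,
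$$\Lambda(z)=\langle e^{zHDb}\rangle,\qquad\mathcal E(z)=e^{-2\omega^2\lambda^2}\,\mathbb E\big|\Lambda(z)-e^{\omega^2z^2/2}\big|^2 .$$

**Lemma 4.** *(i) If $\omega=1$ and $|z|\le1/(4\kappa)$, then*
$$\mathcal E(z)\le C\big(\kappa^2\min\{1,|z|^4\}+b_0^2|z|^2e^{-c|z|^2}\big).$$
*(ii) For all $b$ and $z$, $\mathcal E(z)\le C(\kappa^2|z|^4+b_0^2|z|^2)$.*

*Proof.* Steps 1–3 prove (i).

**Step 1: The second moment.** Let $A=\prod_r\cosh(2\lambda b_r)\le e^{2\lambda^2}$ and $w_r=\cos(2\xi b_r)/\cosh(2\lambda b_r)\in[-1,1]$. Expanding the square and using $H_{jr}H_{kr}=H_{j\oplus k,r}$ gives
$$\mathbb E|\Lambda(z)|^2=\frac Ad\sum_j\ \prod_{r:H_{jr}=-1}w_r .$$
Let $J=\{r:|zb_r|\le\frac12\}$. Then $\sum_{r\notin J}b_r^2\le4|z|^2\kappa^2\le\frac14$. For $r\in J$, write $w_r=e^{-2\ell_r}$, so that $c|zb_r|^2\le\ell_r\le C|zb_r|^2$. For $r\notin J$, set $\ell_r=0$.

Put $L=\sum_r\ell_r$ and $Y=H\ell$. Then
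$$c|z|^2\le L\le C|z|^2,\qquad Y_j\le L,\qquad\langle Y\rangle=\ell_0,\qquad\langle Y^2\rangle\le C\kappa^2L^2 .$$
The $j$-th product above is at most $e^{Y_j-L}$. Since $(e^s-1-s)/s^2$ is increasing on $\mathbb R$, we obtain
$$\mathbb E|\Lambda(z)|^2\le A\big(e^{-L}(1+\ell_0)+C\kappa^2\min\{1,L^2\}\big). \tag{12}$$

**Step 2: All indices lie in $J$.** Here
$$|\cosh(zb_r)|^2=\cosh(2\lambda b_r)\,\frac{1+e^{-2\ell_r}}2 .$$
Since $\mathbb E\Lambda=\prod_r\cosh(zb_r)$, the AM–GM inequality gives $|\mathbb E\Lambda|^2\ge Ae^{-L}$. Subtracting this from (12) bounds the variance as required.

For the bias, both $\cosh(zb_r)$ and $e^{z^2b_r^2/2}$ have modulus at most $e^{(\lambda^2-c|z|^2)b_r^2}$. They differ by at most $C|zb_r|^4$. Replacing the factors one at a time gives
$$|\mathbb E\Lambda-e^{z^2/2}|\le C\kappa^2|z|^4e^{\lambda^2-c|z|^2},$$
which suffices because $\kappa\le1$.

**Step 3: Some index lies outside $J$.** Then $|z|>\frac12$ and $|z|^{-4}\le16\kappa^2$, so $e^{-c|z|^2}\le C\kappa^2$. By (12), $e^{-2\lambda^2}\mathbb E|\Lambda|^2\le C\kappa^2$. Also $e^{-2\lambda^2}|e^{z^2/2}|^2=e^{-|z|^2}\le C\kappa^2$. This proves (i).

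**Step 4: Part (ii).** The claim is trivial for $b=0$ and is invariant under $(b,z)\mapsto(b/\omega,\omega z)$. So assume $\omega=1$. By (i), we need only consider $|z|>1/(4\kappa)$. In that range $\kappa^2|z|^4\ge1/256$, while $\mathbb E|\Lambda|^2\le A$ gives $\mathcal E(z)\le4$. ∎

### A.4 Proof of Lemma 2

Let $f=d\nu/d\gamma$. It lies in $L^2(\gamma)$, since $\nu$ is a finite mixture of Gaussians with variance at most one. Cauchy–Schwarz, applied to indicators and to 1-Lipschitz test functions, gives $d_*(\nu,\gamma)\le2\|f-1\|_{L^2(\gamma)}$.

We compute this norm through the Bargmann transform [16]. Let $f_n$ be the coefficients of $f$ in the orthonormal Hermite basis. Then
$$\sum_{n\ge0}\frac{f_nz^n}{\sqrt{n!}}=\int e^{zu-z^2/2}\,d\nu(u)=\Lambda(z)e^{-\omega^2z^2/2}.$$
The functions $z^n/\sqrt{n!}$ are orthonormal for the measure $\pi^{-1}e^{-|z|^2}d\lambda\,d\xi$. Therefore
$$\mathbb E\|f-1\|_{L^2(\gamma)}^2=\frac1\pi\iint\mathcal E(z)\,e^{-(1-\omega^2)|z|^2}d\lambda\,d\xi\le C(\kappa^2+b_0^2),$$
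by Lemma 4(ii) and $\omega^2\le\frac14$. ∎

## Appendix B. Deferred analysis for Section 3.2

### Proof of Theorem 2

**Step 1: The input.** Let $k$ be a power of two with $s:=k/\sqrt d\le s_0$, where $s_0$ is a small absolute constant. Put $n=d/k$. Then $ns^2=k\ge1$, so $n\ge s_0^{-2}$ is large.

Let $x$ equal $k^{-1/2}$ on its first $k$ coordinates. With probability $2^{-k}$, the first $k$ signs of $D_1$ are positive, and we condition on this event. Then $R_1x$ equals $n^{-1/2}$ on the multiples of $k$ and vanishes elsewhere. Hence $\mu_U=\mu_V$, where
$$V=(X+X',\,X-X'),\qquad X=n^{-1/2}H_{n/2}\,\varepsilon,\qquad X'=n^{-1/2}H_{n/2}\,\varepsilon',$$
and $\varepsilon,\varepsilon'$ are independent uniform sign vectors of length $n/2$. Below, averages and Walsh coefficients refer to the length of the vector concerned.

**Step 2: The test function.** Fix a smooth probability density $w$ supported in $[1,2]$. Let $f(u)=\int\sin(\xi u)w(\xi)\,d\xi$ and $Y=\langle f(V)\rangle$. Since $f$ is an odd Schwartz function,
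$$|Y|\le C\min\{d_K(\mu_V,\gamma),W_1(\mu_V,\gamma)\},\qquad\|Y\|_{L_4}\le C/\sqrt n. \tag{13}$$
The second bound is Lemma 1 in dimension $n$. Note also that $\langle\sin\xi V\rangle=\langle\sin(\xi X)\cos(\xi X')\rangle$.

**Step 3: The Walsh coefficients of $\cos\xi X'$.** Fix $\xi\in[1,2]$, and put $\vartheta=\xi/\sqrt n$ and $q=\cos2\vartheta$. For $0<r<n/2$, let $Q_r$ be the sum of $\varepsilon'_l\varepsilon'_{l\oplus r}$ over the $n/4$ pairs $\{l,l\oplus r\}$. These products are independent uniform signs, so $\mathbb E|Q_r|\ge c\sqrt n$.

A pair contributes $\pm2/\sqrt n$ to $X'_j$ when its product equals $H_{jr}$, and contributes zero otherwise. Thus $\mathbb E[\cos\xi X'_j\mid Q_r]=q^{n/8+H_{jr}Q_r/2}$, and
$$\mathbb E\big[\widehat{\cos\xi X'}(r)\mid Q_r\big]=\tfrac12\big(q^{n/8+Q_r/2}-q^{n/8-Q_r/2}\big).$$
We have $\log(1/q)\ge c/n$ and $q^{n/4}\ge c$. The mean value theorem then gives
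$$\mathbb E\big[-\operatorname{sign}(Q_r)\,\widehat{\cos\xi X'}(r)\big]\ge c\,\mathbb E|Q_r|/n\ge c/\sqrt n. \tag{14}$$

**Step 4: Biasing the signs.** Define a law $\mathbb P_*$ under which $\varepsilon'$ is still uniform. Given $\varepsilon'$, the $\varepsilon_r$ are independent with means $m_0=0$ and $m_r=-s\operatorname{sign}(Q_r)$ for $r\ne0$. Then
$$\mathbb E_*[e^{i\xi X_j}\mid\varepsilon']=\varrho\,e^{iy_j},\qquad y_j=\sum_rH_{jr}\arctan(m_r\tan\vartheta).$$
Here $\varrho\ge\cos^{n/2}\vartheta\ge c$ is deterministic, and $\langle y^2\rangle\le Cs^2$. Using $|\sin y_j-y_j|\le y_j^2$, $\arctan(s\tan\vartheta)\ge cs/\sqrt n$ and (14), we get
$$\mathbb E_*\langle\sin\xi V\rangle\ge\varrho\Big(\sum_{r\ne0}\mathbb E\big[\arctan(m_r\tan\vartheta)\,\widehat{\cos\xi X'}(r)\big]-Cs^2\Big)\ge\varrho\,(cs-Cs^2).$$
The law $\mathbb P_*$ does not depend on $\xi$. So, for $s_0$ small enough, $\mathbb E_*Y\ge2c_1s$ with an absolute constant $c_1>0$.

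**Step 5: Returning to uniform signs.** The likelihood ratio $\ell=\prod_r(1+m_r\varepsilon_r)$ satisfies $\mathbb E\ell^2\le e^{ns^2/2}=e^{k/2}$. Let $\mathcal A=\{Y\ge c_1s\}$. Hölder's inequality and (13) give
$$c_1s\le\mathbb E[\ell\,Y\mathbf 1_{\mathcal A}]\le e^{k/4}\,\frac C{\sqrt n}\,\mathbb P(\mathcal A)^{1/4}.$$
Since $s\sqrt n\ge1$, we have $\mathbb P(\mathcal A)\ge ce^{-k}$.

Removing the conditioning of Step 1 and using (13), both distances are at least $c_2k/\sqrt d$ with probability at least $c(2e)^{-k}$. Here $c_2\le1$ is an absolute constant. Take $k$ to be the least power of two with $k\ge t/c_2$. The condition $s\le s_0$ holds whenever $t\le c\sqrt d$. ∎

## Appendix C. Deferred analysis for Section 3.3

### Proof of Theorem 3

Since $W_2(\mu_U,\gamma)\le2$, we may assume that $d$ is large. Let $h=F_{\mu_U}-\Phi$.

**Step 1: From transport to CDFs.** We use a one-dimensional form of a known comparison inequality [17]:
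$$W_2(\mu_U,\gamma)^2\le2\int\frac{h(u)^2}{\Phi'(u)}\,du. \tag{15}$$
To verify it, let $Q$ be the nondecreasing map that sends $\gamma$ to $\mu_U$. Let $I_u$ be the set of $g$ for which $u$ lies between $g$ and $Q(g)$. For almost every $u$, this is an interval with endpoint $u$ and Gaussian mass $|h(u)|$. By Fubini's theorem,
$$\int(Q(g)-g)^2d\gamma(g)=2\int\!\!\int_{I_u}|u-g|\,d\gamma(g)\,du .$$
A log-concave function $f$ on $[0,\infty)$ satisfies $f(0)\int sf(s)\,ds\le(\int f)^2$. Indeed, $f$ lies first above and then below the exponential with the same mass and the same value at $0$. Applying this to the Gaussian density on $I_u$ proves (15).

**Step 2: Exponential weights.** Condition on $D_1$, and use the notation of Appendix A.3 with $b=R_1x$. Let $\Omega=1/(8\kappa)$ and $|\lambda|\le\Omega$. We have $\int e^{zu}h(u)\,du=-(\Lambda(z)-e^{z^2/2})/z$, so Plancherel's identity gives
$$I(\lambda):=e^{-2\lambda^2}\,\mathbb E_{D_2}\int e^{2\lambda u}h(u)^2du=\frac1{2\pi}\int\frac{\mathcal E(z)}{|z|^2}\,d\xi .$$
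By Lemma 4(i), the frequencies $|\xi|\le\Omega$ contribute at most
$$C\Big(\frac{\kappa^2}{1+|\lambda|}+b_0^2e^{-c\lambda^2}\Big). \tag{16}$$

**Step 3: High frequencies.** We use the majorant principle [18, Chapter 7]. As a function of $\xi$, $|\Lambda(z)|^2$ is a sum of complex exponentials with nonnegative coefficients. The triangle function has a nonnegative Fourier transform. Therefore
$$\int(1-|\xi-\xi_0|/\Omega)_+\,|\Lambda(z)|^2d\xi$$
is largest at $\xi_0=0$. It follows that the integral of $|\Lambda|^2$ over any interval of length $\Omega$ is at most $2\int_{-\Omega}^\Omega|\Lambda|^2d\xi$. Summing over such intervals,
$$\int_{|\xi|>\Omega}\frac{|\Lambda(z)|^2}{\xi^2}\,d\xi\le C\kappa^2\int_{-\Omega}^\Omega|\Lambda(z)|^2d\xi .$$
For $|\xi|\le\Omega$, Lemma 4(i) gives $e^{-2\lambda^2}\mathbb E_{D_2}|\Lambda|^2\le C(\kappa^2+e^{-c|z|^2})$. Also, $e^{-2\lambda^2}|e^{z^2/2}|^2=e^{-|z|^2}$ for all $z$.

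The frequencies $|\xi|>\Omega$ thus contribute at most $C\kappa^2(\kappa+e^{-c\lambda^2})$ to $I(\lambda)$. Since $\kappa(1+|\lambda|)\le2$, the bound (16) holds for all of $I(\lambda)$.

**Step 4: Mixing the weights.** Let $M=2\sqrt{\log d}$ and $\mathcal G=\{\|b\|_\infty\le M/\sqrt d\}$. On $\mathcal G$ we have $\kappa\le\|b\|_\infty\le1/(8M)$, so $M\le\Omega$. For $|u|\le M$,
$$\int_{-M}^Me^{2\lambda u-2\lambda^2}d\lambda=e^{u^2/2}\int_{-M}^Me^{-2(\lambda-u/2)^2}d\lambda\ge\frac c{\Phi'(u)} .$$
Integrating (16) over $|\lambda|\le M$ shows that, on $\mathcal G$,
$$\mathbb E_{D_2}\int_{-M}^M\frac{h^2}{\Phi'}\le C\big(\kappa^2\log(1+M)+b_0^2\big).$$

By Hoeffding's inequality and a union bound, each of the events $\mathcal G$ and $\{\|U\|_\infty\le M\}$ fails with probability at most $2/d$. On the second event, $|h(u)|=\Phi(-|u|)$ for $|u|>M$, so this range contributes at most $C/d$ to (15).

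Finally, $\mathbb E\kappa^2\le3/d$ and $\mathbb Eb_0^2=1/d$. Using $W_2\le2$ on the failure events, we conclude that
$$\mathbb E\,W_2(\mu_U,\gamma)^2\le\frac{C\log(1+M)}d\le C\,\frac{\log\log d}d .\qquad∎$$
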